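# Obliviousness Is Almost Free for Two Flow Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize, up to polylogarithmic factors, the graphs on which one linear oblivious routing is competitive for both congestion and length. Fix a connected undirected graph on $n$ vertices with polynomially bounded size, capacities and lengths. Suppose that every multi-commodity demand, considered on its own, has a flow within a factor $\sigma$ of both the optimal congestion and the optimal length. Here a commodity may have many sources and sinks. We prove that a single linear routing then achieves $O(\sigma\log^3 n)$ in both objectives for all demands. In polynomial time one can compute such a routing, together with a demand certifying that it is optimal up to $O(\log^3 n)$.

The existence result extends to any two weighted $\ell_p$-norms, with a logarithmic dependence on the range of the weights. It fails for three norms, already on a triangle. For two capacity functions, or two length functions, it suffices to check single-commodity demands. The mixed $\ell_\infty$-$\ell_1$ pair is different: there, checking only $r$-commodity demands can underestimate the best ratio by a factor $\Omega(n^{1/4}/\sqrt r)$.

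## 1 Introduction: Toward Simultaneous Oblivious Routing

A linear oblivious routing is a linear map that sends each demand to a flow routing it. Such maps are standard preconditioners in fast flow algorithms. Every undirected graph has one that is $O(\log n)$-competitive for congestion [15], and another that is $O(\log n)$-competitive for length [6].

Minimum-cost flow involves both objectives. Kyng and Sulser [10] recently gave a parallel algorithm for it on unit-capacity, unit-length expanders. Their method needs linear approximators for congestion and length that are realized by the same flow. They observe that a routing competitive for both objectives supplies such approximators, and that the electrical routing on an expander is one. They also note that in general graphs the approximators can be off by $\Omega(\sqrt n)$ [10, Fact 1].

The standard bad example joins $s$ and $t$ by one edge and by $\sqrt n$ disjoint paths of length $\sqrt n$ [1, Section 3.4]. A flow from $s$ to $t$ either congests the edge or is long. Obliviousness plays no role here, since an algorithm that knows the demand does equally badly.

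### Understanding the obstruction: When does one routing serve two objectives?

We compare an offline quantity with an oblivious one. For a multi-commodity demand $D\neq 0$, let

$$\sigma(D)=\min_{F\text{ routes }D}\ \max\left\{\frac{\mathrm{cong}(F)}{\mathrm{OPT}_{\mathrm{cong}}(D)},\ \frac{\mathrm{len}(F)}{\mathrm{OPT}_{\mathrm{len}}(D)}\right\},$$

and put $\sigma(0)=1$. Let $\sigma_r(G)$ be the supremum over $r$-commodity demands, and let $\sigma(G)=\sup_r\sigma_r(G)$. Let $\kappa(G)$ be the least $\kappa$ such that one linear routing is $\kappa$-competitive for both objectives. Then

$$\sigma_1(G)\le\sigma(G)\le\kappa(G).$$

The value $\kappa(G)$ is the same whether the routing is tested on one commodity or on many (Lemma 2.1). We ask:

- **(Q1)** Is a conflict within one demand the only obstruction? That is, is $\kappa$ always close to $\sigma$?
- **(Q2)** Does it suffice to inspect single-commodity demands, which are the only ones the approximators of [10] see?
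- **(Q3)** What happens for other norms, and for more than two objectives?

### Oblivious routing with one and with two objectives

For one objective the offline ratio is $1$, so the analogue of Q1 is the usual existence question. It is answered by Fakcharoenphol, Rao and Talwar [6] for length, by Räcke [15] for congestion, and by Englert and Räcke [5] for $\ell_p$-norms. Optimal routings for a single objective can be computed by linear or convex programming [2, 13].

For two objectives, the positive results we know assume structure in the graph. Kelner and Maymounkov [9] and Florescu et al. [7] treat unit-weight graphs of conductance $\phi$, the latter proving $\kappa=O(\log m/\phi)$. Lawler and Narayanan [11] give bounds in terms of the mixing time.

Hop-constrained oblivious routing [8] controls congestion and path length on every graph. However, it competes only against short flows, and it routes source-sink pairs separately rather than by a linear map on demands. Theorem 1.3(b) below shows that such pairs cannot detect whether a good linear routing exists. To our knowledge, no earlier result bounds $\kappa$ in terms of $\sigma$.

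### 1.1 Our Contributions

Our first result answers Q1 affirmatively. Call a graph *polynomially bounded* if its number of edges, its capacities and lengths, and their reciprocals are all at most $n^{O(1)}$.

**Theorem 1.1 (Congestion and Length).** *Every connected, polynomially bounded graph satisfies*

$$\sigma(G)\le\kappa(G)\le O(\log^3 n)\cdot\sigma(G).$$

*For rational inputs, one can compute in polynomial time a linear routing $M$ and an $m$-commodity demand $D$ such that $M$ is $O(\log^3 n)\cdot\sigma(D)$-competitive for both congestion and length.*

The existence statement is a case of a general theorem, which also preserves any trade-off between the two objectives.

**Theorem 1.2 (Two Objectives).** *Let $G$ be connected. For $i=0,1$ let $N_i(x)=\|\mathrm{diag}(w_i)x\|_{p_i}$, with $w_i>0$ and $p_i\in[1,\infty]$. Let $U$ be the ratio of the largest to the smallest entry of $w_0/w_1$. Suppose every multi-commodity demand $D$ has a flow $F$ with*

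$$N_i(F)\le\alpha_i\,\mathrm{OPT}_{N_i}(D)\qquad(i=0,1).\tag{1}$$

*Then one linear routing is $O(\log^2 n\cdot\log(3mU))\cdot\alpha_i$-competitive for $N_i$, for both $i=0,1$. If $p_0=p_1\in\{1,\infty\}$, it suffices to assume (1) for single-commodity demands.*

A loss of $\Omega(\log n)$ is unavoidable. To see this, let both objectives be congestion on a grid [3, 12]. Our last theorem completes the answers to Q2 and Q3.

**Theorem 1.3 (Limits).**

*(a) Few commodities do not suffice. For infinitely many $n$ there is a polynomially bounded graph with $\kappa(G)\ge\Omega(n^{1/4}/\sqrt r)\cdot\sigma_r(G)$ for all $r\ge1$.*

*(b) Few terminals do not suffice. For infinitely many $n$ and every $W\ge1$ there is a graph with capacities and lengths in $\{1,W\}$ and $\kappa(G)\ge W/2$, in which $\sigma(D)\le9$ whenever each commodity of $D$ is supported on at most $n/8$ vertices.*

*(c) Three objectives are too many. For all $p_1,p_2,p_3\in[1,\infty]$ and $W\ge1$ there are weighted $\ell_{p_i}$-norms on the triangle, with weights in $\{1/W,1\}$, such that every multi-commodity demand has a flow that is $7$-approximate for all three, while every linear routing has ratio at least $W/3$ for one of them.*

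Part (a) also shows that the implication from routings to approximators in [10] cannot be reversed with polylogarithmic loss (Corollary 3.3).

**Why two objectives?** The flows promised by (1) for different demands are unrelated. We could choose one for each vector of a basis and extend linearly, but a basis that is well conditioned for one objective may be useless for the other.

We instead write the identity on demands as a sum of logarithmically many operators $\Delta_j$, one for each exchange rate between the objectives. Each $\Delta_j$ can be routed in two ways, one cheap for $N_0$ and one cheap for $N_1$. Hypothesis (1) merges these into one flow. The $\Delta_j$ come from a telescoping sum, which is available because the exchange rates between two objectives are linearly ordered.

The telescoping idea is borrowed from the fundamental lemma of real interpolation [4, Section 3.3], and (1) is a flow version of Pisier's $K$-closedness [14]. Our minimax step follows [15, 1, 5]. The new step is to obtain a linear splitting at each exchange rate by applying Räcke's theorem to a sum of two capacity vectors.

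**Open problems.** In the graphs of Theorem 1.3(a), $\sigma_1$ is not shown to be small. We do not know whether $\kappa\le(\sigma_1\log n)^{O(1)}$ always holds on polynomially bounded graphs. Also, our routing for congestion and length may be a dense matrix, so it does not by itself give a fast minimum-cost flow algorithm.

### 1.2 Organization of the Remaining Paper

Section 2 fixes notation. Section 3 states the main technical proposition and derives Theorem 1.1 from it. Section 4 recalls the two published theorems on which the proofs rest. Section 5 proves the proposition and Theorem 1.2, and Section 6 proves Theorem 1.3.

## 2 Preliminaries

### 2.1 Graphs

Graphs are connected and undirected, with $n\ge2$ vertices and $m$ edges. Parallel edges are allowed. We orient the edges arbitrarily and write $B\in\mathbb R^{V\times E}$ for the incidence matrix.

A *demand* is a vector in $\mathbb R^V$ with zero sum. An *$r$-commodity demand* is a matrix $D\in\mathbb R^{V\times r}$ whose columns are demands. A flow $F\in\mathbb R^{E\times r}$ *routes* $D$ if $BF=D$. We write $F(e)\in\mathbb R^r$ for its row at $e$. Its *load* on $e$ is $\mathrm{load}(F)_e=\|F(e)\|_1$.

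An *objective* is a norm $N(x)=\|\mathrm{diag}(w)x\|_p$ on $\mathbb R^E$ with $w>0$. We put

$$N(F)=N(\mathrm{load}(F)),\qquad\mathrm{OPT}_N(D)=\min_{BF=D}N(F).$$

For capacities $c$ and lengths $l$, congestion is the case $p=\infty$, $w=1/c$, and length is the case $p=1$, $w=l$.

A *linear routing* is a linear map $M$ from demands to $\mathbb R^E$ with $BMd=d$. It is *$\rho$-competitive* for $N$ if $N(MD)\le\rho\,\mathrm{OPT}_N(D)$ for every multi-commodity demand $D$.

### 2.2 Linear Algebra

Absolute values and inequalities of vectors and matrices are entrywise, as are powers and quotients of vectors. The *spread* of a positive vector is its largest entry divided by its smallest. We write $\|K\|_N$ for the operator norm of $K$ with respect to $N$. The next lemma is standard; see [9, 7].

**Lemma 2.1.** *A linear routing $M$ is $\big\||MB|\big\|_N$-competitive for any monotone norm $N$. For objectives with $p\in\{1,\infty\}$, this ratio is attained by a single-commodity demand.*

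*Proof.* If $F$ routes $D$ optimally, then $\mathrm{load}(MD)=\mathrm{load}(MBF)\le|MB|\,\mathrm{load}(F)$. This gives the first claim. Since $\mathrm{OPT}_N(Bg)\le N(g)$, the single-commodity ratio is at least $\|MB\|_N$. For $p\in\{1,\infty\}$ this norm is a maximum weighted absolute column or row sum, so it equals $\big\||MB|\big\|_N$. ∎

We will replace the operator norm by a convex-concave function. Let

$$\mathcal P=\Big\{\mu\in\mathbb R^E:\ \sum_e\mu_e=1,\ \ \mu_e\ge\tfrac1{3m}\text{ for all }e\Big\},$$

$$\Psi_N(M,\mu)=\sum_{f,e\in E}|MB|_{fe}\,\frac{w_f}{w_e}\,\mu_e^{1/p}\mu_f^{1-1/p}.$$

The function $\Psi_N$ is convex in $M$. It is concave in $\mu$ because weighted geometric means are concave.

**Lemma 2.2.** *Let $N$ be an objective and $M$ a linear routing.*

1. *$M$ is $3\max_{\mu\in\mathcal P}\Psi_N(M,\mu)$-competitive for $N$.*
2. *For $\mu\in\mathcal P$, the vector $x=\mu^{1/p}/w$ satisfies $N(x)=1$ and $\Psi_N(M,\mu)\le N(|MB|x)$.*

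*Proof.* Let $q$ be the exponent dual to $p$. We have $\big\||MB|\big\|_N=\sum_{f,e}y_fw_f|MB|_{fe}x_e$ for some $x,y\ge0$ with $N(x)=\|y\|_q=1$. Choose probability vectors $a,b$ with $w_ex_e\le a_e^{1/p}$ and $y_f\le b_f^{1/q}$. When an exponent is zero, take the uniform vector. Then $\mu=(a+b+\mathbf 1/m)/3$ lies in $\mathcal P$, and $a_e^{1/p}b_f^{1/q}\le3\mu_e^{1/p}\mu_f^{1/q}$. Item 1 now follows from Lemma 2.1.

Item 2 is Hölder's inequality, since $\|\mu^{1/p}\|_p=\|\mu^{1/q}\|_q=1$. ∎

## 3 Application: Congestion and Length

Throughout, $\gamma=O(\log n)$ denotes the factor in Räcke's theorem (Theorem 4.1). The following proposition says that, for a fixed $\mu$, only a few demands need to be routed well. Its proof is in Section 5.

**Proposition 3.1.** *Let $N_0,N_1$ and $U$ be as in Theorem 1.2, and let $J=\lceil\log_2(3mU)\rceil$. For every $\mu\in\mathcal P$ there are $m$-commodity demands $D_1,\dots,D_J$ with the following property. For any $\alpha_0,\alpha_1>0$, if each $D_j$ has a flow satisfying (1), then some linear routing $M$ satisfies*

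$$\frac{\Psi_{N_0}(M,\mu)}{\alpha_0}+\frac{\Psi_{N_1}(M,\mu)}{\alpha_1}\le10\gamma^2J.$$

*For congestion and length on a polynomially bounded graph, with $c,l,\mu$ rational, the $D_j$ can be computed in polynomial time.*

*Proof of Theorem 1.1.* The flow $MD$ is a candidate in the definition of $\sigma(D)$, so $\sigma\le\kappa$. For the other direction, consider

$$\Psi(M,\mu)=\Psi_{\mathrm{cong}}(M,\mu)+\Psi_{\mathrm{len}}(M,\mu)=\sum_{f,e}|MB|_{fe}\Big(\frac{c_e}{c_f}\mu_f+\frac{l_f}{l_e}\mu_e\Big).$$

Replace $|MB|$ by a matrix variable $K$, subject to $-K\le MB\le K$ and $BMB=B$. The problem $\min_M\max_\mu\Psi$ becomes a bilinear game over polyhedra of polynomial description, and its value $v$ is finite. Linear programming duality gives a saddle point $(M^*,\mu^*)$, computable in polynomial time for rational inputs. By Lemma 2.2, $M^*$ is $3v$-competitive for both objectives.

Apply Proposition 3.1 to $\mu^*$. Here $U$ is the spread of $(c_el_e)_e$, so $J=O(\log n)$. Each $\sigma(D_j)$ can be computed by linear programming. Let $D$ be the $D_j$ with the largest value, and take $\alpha_0=\alpha_1=\sigma(D)$. Then

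$$v=\min_M\Psi(M,\mu^*)\le10\gamma^2J\,\sigma(D).$$

Hence $M^*$ is $30\gamma^2J\,\sigma(D)$-competitive for both objectives. ∎

With unit weights, the two extreme objectives control all symmetric ones.

**Corollary 3.2.** *A polynomially bounded graph with unit capacities and lengths has one linear routing that is $O(\log^3 n)\cdot\sigma(G)$-competitive for every monotone, permutation-invariant norm of the load.*

*Proof.* Let $M$ attain $\kappa(G)$. By Lemma 2.1, all row and column sums of $|MB|/\kappa(G)$ are at most $1$. Such a matrix is entrywise dominated by a doubly stochastic matrix, which is a convex combination of permutation matrices. It is therefore a contraction in each of the stated norms. Apply Lemma 2.1 and Theorem 1.1. ∎

We formalize the approximators of [10] as follows. A pair of matrices $(P,Q)$ has *quality* $\eta$ if, for every demand $d$:

- $\|Pd\|_\infty\le\eta\,\mathrm{OPT}_{\mathrm{cong}}(d)$ and $\|Qd\|_1\le\eta\,\mathrm{OPT}_{\mathrm{len}}(d)$;
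- some flow routes $d$ with congestion at most $\|Pd\|_\infty$ and length at most $\|Qd\|_1$.

**Corollary 3.3.** *The best quality $\eta(G)$ satisfies $\sigma_1(G)\le\eta(G)\le O(\log n)\,\sigma_1(G)$. Hence there are polynomially bounded graphs with $\kappa(G)\ge\Omega(n^{1/4}/\log n)\cdot\eta(G)$.*

*Proof.* The lower bound is immediate. Let $M_\infty$ and $M_1$ be $O(\log n)$-competitive linear routings for congestion [15] and for length [6]. Take $P=\sigma_1\,\mathrm{diag}(c)^{-1}M_\infty$ and $Q=\sigma_1\,\mathrm{diag}(l)M_1$. Then $\|Pd\|_\infty$ and $\|Qd\|_1$ lie between $\sigma_1$ and $O(\log n)\,\sigma_1$ times the respective optima, so the flow attaining $\sigma(d)$ meets both bounds. The last claim follows from Theorem 1.3(a) with $r=1$. ∎

## 4 Oblivious Routing and Minimax Review

**Theorem 4.1 (Räcke [15]).** *There is $\gamma=O(\log n)$ such that for every positive $z\in\mathbb R^E$, some linear routing $R$ satisfies*

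$$|RB|\,z\le\gamma z.$$

*For rational $z$ of polynomial spread, $R$ can be computed in polynomial time.*

We call $R$ a *Räcke routing for $z$*. Räcke constructs a convex combination of decomposition trees whose edges are mapped to paths of $G$. Routing in a tree and mapping to paths are both linear operations. The displayed inequality is his congestion bound for the demand that sends $z_e$ units between the ends of every edge $e$. Parallel edges can be merged, with the flow then divided among them in proportion to $z$.

**Theorem 4.2 (Minimax [16]).** *Let $X$ and $Y$ be convex subsets of finite-dimensional spaces, with $Y$ compact. If $\Psi$ is continuous on $X\times Y$, convex in its first argument and concave in its second, then $\inf_X\max_Y\Psi=\max_Y\inf_X\Psi$.*

## 5 Joint Routing for Two Objectives

Fix positive vectors $x_0,x_1\in\mathbb R^E$ and an integer $J\ge1$ such that $x_1/x_0$ has spread at most $2^J$. One should think of $x_i$ as the load vector on which objective $N_i$ will be tested. For $j=0,\dots,J$, put

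$$t_j=2^j\min_e\frac{x_1(e)}{x_0(e)},\qquad z_j=t_jx_0+x_1,$$

and let $R_j$ be a Räcke routing for $z_j$.

### 5.1 Splitting the Identity

**Lemma 5.1.** *There are linear maps $X_j,Y_j$ from demands to $\mathbb R^E$, for $j=1,\dots,J$, such that:*

1. *$BX_j=BY_j$; we call this map $\Delta_j$.*
2. *$\sum_{j=1}^J\Delta_jd=d$ for every demand $d$.*
3. *$|X_jB|\,z_j\le4\gamma t_jx_0$ and $|Y_jB|\,z_j\le6\gamma x_1$.*

*Proof.* We divide the flow of $R_j$ on each edge between the two summands of $z_j$. Put $\theta_j=t_jx_0/z_j$ for $0<j<J$, and put $\theta_0=\mathbf 0$ and $\theta_J=\mathbf 1$. Define

$$A_j=\mathrm{diag}(\theta_j)R_j,\qquad A'_j=\mathrm{diag}(\mathbf 1-\theta_j)R_j.$$

For every $j$ we have

$$|A_jB|\,z_j\le2\gamma t_jx_0,\qquad|A'_jB|\,z_j\le2\gamma x_1.\tag{2}$$

For $0<j<J$ this follows from $|R_jB|z_j\le\gamma z_j$, even without the factor $2$. For $j=0$, use $t_0x_0\le x_1$, which gives $z_0\le2x_1$. For $j=J$, use $x_1\le t_Jx_0$, which gives $z_J\le2t_Jx_0$.

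Now set

$$X_j=A_j-A_{j-1},\qquad Y_j=A'_{j-1}-A'_j.$$

Then $X_j-Y_j=R_j-R_{j-1}$. Both of these routings route the same demand, which proves item 1. The sum $\sum_jX_j$ telescopes to $A_J-A_0=R_J$, which proves item 2. Finally, $z_j\le2z_{j-1}$, so (2) gives

$$|X_jB|z_j\le2\gamma t_jx_0+4\gamma t_{j-1}x_0=4\gamma t_jx_0,\qquad|Y_jB|z_j\le4\gamma x_1+2\gamma x_1=6\gamma x_1.\qquad∎$$

### 5.2 Assembling a Linear Routing

Define the $m$-commodity demands

$$D_j=\Delta_jB\,\mathrm{diag}(z_j),\qquad j=1,\dots,J.\tag{3}$$

Thus the commodity of edge $e$ is obtained by applying $\Delta_j$ to a demand of $z_j(e)$ units across $e$.

**Lemma 5.2.** *If each $D_j$ has a flow $F_j$ satisfying (1), then some linear routing $M$ satisfies*

$$N_0(|MB|x_0)\le4\gamma^2J\alpha_0N_0(x_0),\qquad N_1(|MB|x_1)\le6\gamma^2J\alpha_1N_1(x_1).$$

*Proof.* Both $X_jB\,\mathrm{diag}(z_j)$ and $Y_jB\,\mathrm{diag}(z_j)$ route $D_j$. Their loads are $|X_jB|z_j$ and $|Y_jB|z_j$. We use the first to bound $\mathrm{OPT}_{N_0}(D_j)$ and the second to bound $\mathrm{OPT}_{N_1}(D_j)$. By Lemma 5.1 and (1),

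$$N_0(F_j)\le4\gamma t_j\alpha_0N_0(x_0),\qquad N_1(F_j)\le6\gamma\alpha_1N_1(x_1).\tag{4}$$

The columns of $F_j$ need not respect the linear dependencies among the columns of $D_j$. We handle this by letting $R_j$ choose their coefficients:

$$M=\sum_{j=1}^JM_j,\qquad M_j=F_j\,\mathrm{diag}(z_j)^{-1}R_j.$$

For every demand $d$,

$$BMd=\sum_j\Delta_jBR_jd=\sum_j\Delta_jd=d,$$

so $M$ is a linear routing. Moreover,

$$|M_jB|\,z_j\le|F_j|\,\mathrm{diag}(z_j)^{-1}|R_jB|\,z_j\le\gamma\,|F_j|\mathbf 1=\gamma\,\mathrm{load}(F_j).$$

Since $x_0\le z_j/t_j$ and $x_1\le z_j$, we obtain

$$|MB|x_0\le\gamma\sum_j\frac{\mathrm{load}(F_j)}{t_j},\qquad|MB|x_1\le\gamma\sum_j\mathrm{load}(F_j).$$

Apply $N_0$ to the first inequality and $N_1$ to the second, and use (4). ∎

### 5.3 Proofs of Proposition 3.1 and Theorem 1.2

*Proof of Proposition 3.1.* Put $x_i=\mu^{1/p_i}/w_i$. The vector $\mu$ has spread at most $3m$, and $|1/p_0-1/p_1|\le1$. Hence $x_1/x_0$ has spread at most $3mU\le2^J$. Define $D_j$ by (3) and take $M$ from Lemma 5.2. By item 2 of Lemma 2.2,

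$$\Psi_{N_0}(M,\mu)\le4\gamma^2J\alpha_0,\qquad\Psi_{N_1}(M,\mu)\le6\gamma^2J\alpha_1.$$

For congestion and length we have $x_0=c$ and $x_1=\mu/l$. The $z_j$ are then rational and of polynomial spread. Computing the $D_j$ takes $J+1$ applications of Theorem 4.1 and some matrix products. ∎

*Proof of Theorem 1.2.* Let $\Psi=\Psi_{N_0}/\alpha_0+\Psi_{N_1}/\alpha_1$. Theorem 4.2 and Proposition 3.1 give

$$\inf_M\max_{\mu\in\mathcal P}\Psi(M,\mu)=\max_{\mu\in\mathcal P}\inf_M\Psi(M,\mu)\le10\gamma^2J.$$

The infimum on the left is attained, because $MB$ ranges over an affine space and $\max_\mu\Psi$ tends to infinity with the entries of $MB$. By Lemma 2.2, a minimizer is $30\gamma^2J\alpha_i$-competitive for $N_i$, for $i=0,1$.

It remains to treat the two cases in which (1) is assumed only for single commodities.

*Case $p_0=p_1=1$.* Both $N_i(F)$ and $\mathrm{OPT}_{N_i}(D)$ are sums over the commodities. Routing each commodity separately therefore gives (1) for all $D$.

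*Case $p_0=p_1=\infty$.* Apply Lemma 5.1 with $x_i=1/w_i$, and define the vector

$$z'_j=\min\{4\gamma t_j\alpha_0x_0,\ 6\gamma\alpha_1x_1\}.$$

Let $S_j$ be a Räcke routing for $z'_j$. Take any $g\in\mathbb R^E$ with $|g|\le z_j$. By Lemma 5.1, the demand $d=\Delta_jBg$ has $\mathrm{OPT}_{N_0}(d)\le4\gamma t_j$ and $\mathrm{OPT}_{N_1}(d)\le6\gamma$. By (1), it is routed by some $h$ with $|h|\le z'_j$. Therefore

$$|S_j\Delta_jBg|=|S_jBh|\le\gamma z'_j.$$

Choosing the signs of $g$ separately for each row yields $|S_j\Delta_jB|\,z_j\le\gamma z'_j$.

The map $M=\sum_jS_j\Delta_j$ is a linear routing, by item 2 of Lemma 5.1. Using $x_0\le z_j/t_j$ and $x_1\le z_j$ as before, we get

$$|MB|x_0\le4\gamma^2J\alpha_0x_0,\qquad|MB|x_1\le6\gamma^2J\alpha_1x_1.$$

The unit ball of $N_i$ is $\{x:|x|\le x_i\}$, so Lemma 2.1 finishes the proof. ∎

## 6 Lower Bounds

### 6.1 Few Commodities: Proof of Theorem 1.3(a)

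Let $k\ge2$ be a power of two, and let $H\in\{\pm1\}^{k\times k}$ be a Hadamard matrix, so that $H^\top H=kI$. Put $W=15k^6$. The construction uses the gap between the spectral norms of $H$ and $|H|$, which are $\sqrt k$ and $k$. Flows of one commodity can cancel, while flows of different commodities cannot.

**The graph.** There are $k$ vertex-disjoint *rows*. Row $j$ is a consistently oriented cycle with edges $a_{j1},b_{j1},\dots,a_{jk},b_{jk}$ in this order. We call the $a_{ji}$ *short* and the $b_{ji}$ *wide*.

There are also $k$ *columns*. Column $i$ has two new vertices $u_i,v_i$ and two parallel edges $g_i,h_i$ from $u_i$ to $v_i$.

Each short edge has two *connectors*. If $H_{ij}=1$, they lead from the tail of $a_{ji}$ to $u_i$, and from $v_i$ to the head of $a_{ji}$. If $H_{ij}=-1$, we exchange $u_i$ and $v_i$. The weights are as follows.

| Edge | Capacity | Length |
|---|---|---|
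| short | $1/k$ | $1$ |
| wide | $W$ | $kW$ |
| connector or $g_i$ | $1$ | $W$ |
| $h_i$ | $k$ | $kW$ |

The graph is polynomially bounded and has $n=2k^2+2k$ vertices. The next two lemmas give $\kappa(G)/\sigma_r(G)\ge\sqrt{k/r}/44$, which proves part (a). Write $a^j\in\mathbb R^E$ for the indicator of the short edges of row $j$.

**Lemma 6.1.** $\sigma(G)\ge Wk/4$.

*Proof.* Let $D$ have columns $Ba^1,\dots,Ba^k$. Routing on the short edges shows $\mathrm{OPT}_{\mathrm{len}}(D)\le k^2$. Routing backwards on the wide edges shows $\mathrm{OPT}_{\mathrm{cong}}(D)\le1/W$. Suppose $F$ is within a factor $s$ of both optima.

Let $V_i$ consist of $u_i$ and its $k$ neighbours along connectors. This set contains exactly one end of $a_{ji}$ for each $j$, and no end of any other short edge. So each commodity has net demand $\pm1$ on $V_i$, and the edges leaving $V_i$ carry total load at least $k$.

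These edges are $g_i$, $h_i$, $k$ short edges and $k$ wide edges. The short edges and $g_i$ have total capacity $2$, so they carry at most $2s/W$. The others have length $kW$. The sets $V_i$ are disjoint, so an edge leaves at most two of them. Hence

$$sk^2\ge\mathrm{len}(F)\ge\tfrac12\cdot k\cdot kW\,(k-2s/W)=k^2(Wk/2-s),$$

and $s\ge Wk/4$. ∎

**Lemma 6.2.** $\sigma_r(G)\le11W\sqrt{rk}$.

*Proof.* Fix a nonzero $r$-commodity demand. Let $F^{\mathrm{len}}$ be a length-optimal flow, of length $\Lambda$. Let $F^{\mathrm{cong}}$ be a congestion-optimal flow, and write its congestion as $\omega/W$. We seek a flow with congestion at most $11\sqrt{rk}\,\omega$ and length at most $11\sqrt{rk}\,W\Lambda$.

The table gives the following load bounds.

- $F^{\mathrm{len}}$ has total load at most $\Lambda$, of which at most $\Lambda/W$ lies on edges that are not short.
- $F^{\mathrm{cong}}$ has load at most $\omega$ on each wide edge. The other edges have total capacity $3k^2+2k\le4k^2$, so they carry total load at most $4k^2\omega/W$.

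If $\Lambda\le\omega/k$, then $F^{\mathrm{len}}$ has congestion at most $k\Lambda\le\omega$, and we are done. If $\Lambda\ge k^3\omega$, then $F^{\mathrm{cong}}$ has length at most $kW\cdot2k^2\omega\le2W\Lambda$, and we are done. So assume $\omega/k<\Lambda<k^3\omega$. Then

$$\delta:=\frac{\Lambda+4k^2\omega}{W}\le\frac{5k^3\min\{\Lambda,\omega\}}{W}=\frac{\min\{\Lambda,\omega\}}{3k^3}.$$

*Step 1: $F^{\mathrm{len}}$ is nearly constant on the short edges of each row.* The difference $Z=F^{\mathrm{len}}-F^{\mathrm{cong}}$ is a circulation with total load at most $\delta$ on the connectors. By flow conservation, its values on any two edges of one row differ by at most $\delta$ in $\ell_1$-norm.

Put $\xi_j=F^{\mathrm{len}}(a_{j1})\in\mathbb R^r$. Since $F^{\mathrm{cong}}$ has total load at most $\delta$ on the short edges,

$$\|F^{\mathrm{len}}(a_{ji})-\xi_j\|_1\le2\delta,\qquad\|\xi_j\|_1\le\|Z(b_{j1})\|_1+2\delta\le\omega+3\delta\le2\omega.$$

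So $F^{\mathrm{err}}=F^{\mathrm{len}}-\sum_ja^j\xi_j^\top$ has total load at most $2k^2\delta+\delta\le\min\{\Lambda,\omega\}/k$. Its congestion is at most $\omega$ and its length is at most $W\Lambda$. Comparing total loads also gives $\sum_j\|\xi_j\|_1\le2\Lambda/k$.

*Step 2: reroute the rest through the columns.* For all $i$ and $j$, replace the flow $\xi_j$ on $a_{ji}$ by the same flow along its two connectors and across column $i$. On the connectors this has congestion at most $2\omega$ and length at most $2kW\sum_j\|\xi_j\|_1\le4W\Lambda$.

Column $i$ must carry $y_i=\sum_jH_{ij}\xi_j$ from $u_i$ to $v_i$. By orthogonality,

$$\sum_i\|y_i\|_1^2\le r\sum_i\|y_i\|_2^2=rk\sum_j\|\xi_j\|_2^2\le rk\cdot2\omega\cdot\frac{2\Lambda}{k}=4r\omega\Lambda.$$

Let $\tau=\sqrt{rk}\,\omega$. Send $y_i$ on $g_i$ if $\|y_i\|_1\le\tau$, and on $h_i$ otherwise.

- On the edges $g_i$, the congestion is at most $\tau$. The length is at most $Wk\sum_j\|\xi_j\|_1\le2W\Lambda$.
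- On the edges $h_i$, the congestion is at most $2k\omega/k=2\omega$. The length is at most $kW\sum_i\|y_i\|_1^2/\tau\le4\sqrt{rk}\,W\Lambda$.

Adding $F^{\mathrm{err}}$ gives a flow that routes the demand with congestion at most $3\sqrt{rk}\,\omega$ and length at most $(7+4\sqrt{rk})W\Lambda\le11\sqrt{rk}\,W\Lambda$. ∎

### 6.2 Few Terminals: Proof of Theorem 1.3(b)

Let $k\ge3$ be odd. Take a consistently oriented cycle on $n=2k$ vertices whose edges alternate between *thin* (capacity and length $1$) and *thick* (capacity and length $W$).

Let $d$ be the demand routed by one unit on every thin edge. Then $\mathrm{OPT}_{\mathrm{len}}(d)\le k$ and $\mathrm{OPT}_{\mathrm{cong}}(d)\le1/W$. Every flow for $d$ has some value $x$ on all thin edges and $x-1$ on all thick edges. One of $|x|$ and $|x-1|$ is at least $1/2$, so $\kappa(G)\ge\sigma(d)\ge W/2$.

For a single-commodity flow $g$, let $\mathrm{med}(g)$ be the median of its values on the thin edges. Two flows for the same demand differ by a multiple of $\mathbf 1$, so $g-\mathrm{med}(g)\mathbf 1$ depends only on the demand. Route each commodity of $D$ by this flow. Note that $|g_e|\ge|\mathrm{med}(g)|$ on at least $k/2$ thin edges.

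*Congestion.* Let $g$ range over the columns of a congestion-optimal flow. We have $|\mathrm{med}(g)|\le\frac2k\sum_{e\text{ thin}}|g_e|$, so the absolute values of the medians sum to at most $2\,\mathrm{OPT}_{\mathrm{cong}}(D)$. All capacities are at least $1$, so our flow has congestion at most $3\,\mathrm{OPT}_{\mathrm{cong}}(D)$.

*Length.* Let $g$ be length-optimal for a commodity supported on at most $n/8=k/4$ vertices. At least $k/4$ thin edges with $|g_e|\ge|\mathrm{med}(g)|$ end at a vertex of zero demand. The thick edge following each of them carries the same flow. Hence $\mathrm{len}(g)\ge kW|\mathrm{med}(g)|/4$. Our flow for this commodity has length at most $\mathrm{len}(g)+2kW|\mathrm{med}(g)|\le9\,\mathrm{len}(g)$. Summing over the commodities gives $\sigma(D)\le9$. ∎

### 6.3 Three Objectives: Proof of Theorem 1.3(c)

Orient the triangle cyclically and number its edges $1,2,3$. Let $N_i$ be the $\ell_{p_i}$-norm with weight $1/W$ on edge $i$ and weight $1$ on the other two.

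Route each commodity by $g-\mathrm{med}(g)\mathbf 1$, where $g$ is any flow for it and the median is now over all three edges. To bound $N_i$, let $g$ range over the columns of an $N_i$-optimal flow. The median lies between the values of $g$ on the two edges other than $i$. Each of these edges has load at most $\mathrm{OPT}_{N_i}(D)$, so the absolute values of the medians sum to at most $2\,\mathrm{OPT}_{N_i}(D)$. Since $N_i(\mathbf 1)\le3$, our flow costs at most $7\,\mathrm{OPT}_{N_i}(D)$. This holds for all three objectives.

Now let $M$ be a linear routing, and let $e_i$ be the unit flow on edge $i$. Then $MBe_i=e_i-\lambda_i\mathbf 1$ for some $\lambda_i$. Summing over $i$ and using $B\mathbf 1=0$ gives $\lambda_1+\lambda_2+\lambda_3=1$. So $\lambda_i\ge1/3$ for some $i$. For this $i$ we have $N_i(MBe_i)\ge1/3$, whereas $\mathrm{OPT}_{N_i}(Be_i)\le1/W$. ∎

## References

1. R. Andersen and U. Feige. Interchanging distance and capacity in probabilistic mappings. arXiv:0907.3631, 2009.
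2. Y. Azar, E. Cohen, A. Fiat, H. Kaplan and H. Räcke. Optimal oblivious routing in polynomial time. STOC, 2003.
3. Y. Bartal and S. Leonardi. On-line routing in all-optical networks. ICALP, 1997.
4. J. Bergh and J. Löfström. *Interpolation Spaces: An Introduction.* Springer, 1976.
5. M. Englert and H. Räcke. Oblivious routing for the $L_p$-norm. FOCS, 2009.
6. J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. Syst. Sci.* 69, 2004.
7. C. Florescu, R. Kyng, M. Probst Gutenberg and S. Sachdeva. Optimal electrical oblivious routing on expanders. arXiv:2406.07252, 2024.
8. M. Ghaffari, B. Haeupler and G. Zuzic. Hop-constrained oblivious routing. STOC, 2021.
9. J. Kelner and P. Maymounkov. Electric routing and concurrent flow cutting. *Theor. Comput. Sci.* 412, 2011.
10. R. Kyng and A. L. Sulser. The source paper, on parallel bicriteria minimum-cost flow on expanders via mixed $\ell_\infty$-$\ell_1$ optimization.
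11. G. Lawler and H. Narayanan. Mixing times and $\ell_p$ bounds for oblivious routing. ANALCO, 2009.
12. B. Maggs, F. Meyer auf der Heide, B. Vöcking and M. Westermann. Exploiting locality for data management in systems of limited bandwidth. FOCS, 1997.
13. É. Objois and A. Vladu. Approximating $q\to p$ norms of non-negative matrices in nearly-linear time. arXiv:2503.19553, 2025.
14. G. Pisier. Interpolation between $H^p$ spaces and non-commutative generalizations I. *Pacific J. Math.* 155, 1992.
15. H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC, 2008.
16. M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.
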